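# Thompson Sampling on Minimax Paths: Electrical Flows and Oscillating Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Åkerblom, Hoseini and Haghir Chehreghani learn network bottlenecks by sampling edge means from a Gaussian posterior and playing a minimax path of the sample. We ask where this algorithm spends its exploration in the long run. The answer depends on which of the tied minimax paths is played. If ties are broken by posterior means, the number of plays of each edge above the bottleneck level, divided by $\log T$, converges almost surely to its current in an explicit resistor network. This yields the exact regret coefficient for almost every instance. The number of suboptimal rounds is then asymptotically optimal for all edge means exactly when the graph is series-parallel. If ties are broken by a minimum spanning tree, as originally proposed, the law of large numbers can fail. With positive probability, regret divided by $\log T$ can oscillate forever by an arbitrarily large factor, even with a unique optimal path and a correct prior.

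## 1 Introduction

A minimax path between two nodes is a path whose largest edge weight is as small as possible. Åkerblom, Hoseini and Haghir Chehreghani [1] learn such paths from noisy observations with Thompson Sampling. Their practical algorithm draws a mean for every edge and calls a deterministic minimax oracle, which on undirected graphs is a minimum spanning tree computation. Their experiments include road maps on which each segment is shaded by how often it was tried. We ask whether these maps have a limit, and what it is.

For independent Gaussian arms the corresponding question is settled. Fan and Glynn [2] prove that the number of plays of a suboptimal arm, divided by $\log T$, converges almost surely to the optimal constant. Thompson Sampling is also asymptotically optimal with multiple plays [3]. For general combinatorial semi-bandits, the analyses of Wang and Chen [4] and Perrault et al. [5] give logarithmic upper bounds but no exact coefficient. One cannot simply expect the optimal coefficient of Graves and Lai [6], since posterior sampling may miss it in structured problems [7].

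The closest idea to ours is that of Gopalan, Mannor and Mansour [8]. For finitely supported priors, they bound the number of suboptimal plays by tracking when accumulated Kullback–Leibler divergences reach $\log T$. We show that, with bottleneck costs, these divergences are path lengths, and we control them from both sides. To our knowledge, neither an exact coefficient for this network problem nor a failure of convergence like the one below was known.

In this paper, we first identify the limiting exploration as an electrical flow, for a tie-breaking rule that costs one extra oracle call (Theorem 1). We deduce a strong law for the regret (Theorem 5). We then show that this exploration is optimal exactly on series-parallel graphs, and that its worst-case loss is the factor $|V|-1$ (Theorem 6). The same graph class governs Braess's paradox [9]. Finally, we show that with the spanning tree oracle the regret need not have a logarithmic coefficient at all (Theorem 8).

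## 2 Bottleneck Model and Residual Network

### 2.1 Minimax paths with Gaussian weights

Let $G=(V,E)$ be a finite connected undirected graph with $d$ edges, possibly parallel, and distinct terminals $s,z$. A *path* is a simple $s$–$z$ path, identified with its edge set. We assume that every edge lies on a path. The graph is *series-parallel* if it is built from single edges by series and parallel compositions with terminals $s,z$.

In round $t$ the learner plays a path $\boldsymbol a_t$ and observes an independent weight $w_{e,t}\sim\mathcal N(\theta_e,\sigma_e^2)$ for each $e\in\boldsymbol a_t$. The variances are positive and known. The vector $\theta$ is fixed and unknown. Put

$$
\lambda=\min_P\max_{e\in P}\theta_e,\qquad \Delta_e=(\theta_e-\lambda)_+,\qquad \operatorname{Regret}(T)=\sum_{t\le T}\max_{e\in\boldsymbol a_t}\Delta_e .
$$

This is the quantity called ApproxRegret in [1] and reported there for real networks. A *mistake* is a round with positive regret, and $M_T$ is the number of mistakes up to round $T$. We write $N_t(e)$ for the number of observations of $e$ before round $t$.

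An edge is *good* if $\theta_e<\lambda$ and *bad* if $\theta_e>\lambda$. Unless stated otherwise, exactly one edge $e^*$ has mean $\lambda$, as holds for almost every $\theta$. A *detour* is a path that avoids $e^*$, and we assume that one exists. Every detour contains a bad edge.

### 2.2 The residual electrical network

For a level $\beta\in\mathbb R$ and a set $F\subseteq E$, define resistances and lengths by

$$
r_e^\beta=\frac{(\theta_e-\beta)_+^2}{2\sigma_e^2},\qquad \ell_t^\beta(F)=\sum_{e\in F}r_e^\beta N_t(e).
$$

The length measures the evidence against all means in $F$ lying below $\beta$. We omit the superscript when $\beta=\lambda$.

The *residual network* $H$ is obtained by contracting the good edges, deleting $e^*$, and giving each bad edge resistance $r_e$. Let $R\in(0,\infty)$ be its effective resistance between $s$ and $z$. Let $u_e$ be the absolute current through $e$ when one unit flows from $s$ to $z$.

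A *current line* is a path of $H$ that follows a nonzero current on every edge. Let $\nu_0$ be the law of the line obtained by starting at $s$ and always choosing an outgoing edge with probability proportional to its current. On vectors indexed by bad edges, put $\langle a,b\rangle=\sum_e r_ea_eb_e$. Standard facts about electrical networks [10, Chapters 2 and 3] give

$$
u=\sum_Q\nu_0(Q)1_Q,\qquad \langle u,u\rangle=R,\qquad \langle 1_D,u\rangle\ge R\quad\text{for every detour }D. \tag{1}
$$

The inequality holds because $r_eu_e$ is the absolute potential difference across $e$. Every current line $Q$ has $\langle1_Q,u\rangle=R$ and is the set of bad edges of some detour.

## 3 Long-Run Behavior of Online Bottleneck Learning

### 3.1 Thompson Sampling with two tie-breaking rules

The learner uses arbitrary independent nondegenerate Gaussian priors. Let $\mu_e(n)$ and $\varsigma_e(n)^2$ be the posterior mean and variance after $n$ observations of $e$, so that $\varsigma_e(n)^{-2}=\varsigma_e(0)^{-2}+n\sigma_e^{-2}$.

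> **Algorithm 1** (Algorithm 2 of [1], with explicit tie-breaking)
>
> 1. Play a fixed list of paths covering $E$.
> 2. In each later round $t$, draw $\zeta_t\sim\mathcal N(0,I_d)$ and set $\tilde\theta_{e,t}=\mu_e(N_t(e))+\varsigma_e(N_t(e))\zeta_{e,t}$.
> 3. Play a path minimizing $\max_{e\in P}\tilde\theta_{e,t}$, selected by one of two rules.
>    - *Cautious rule:* among the minimizers, take one whose largest posterior mean is smallest.
>    - *Tree rule:* take the path in the minimum spanning tree of $\tilde\theta_t$, which is a minimizer [11].
> 4. Observe its weights and update the posteriors.

Ties are common, since many paths share their largest edge. The cautious rule needs one further oracle call, on the edges whose samples do not exceed the sampled minimax value.

We may draw in advance an infinite *table* of weights for each edge, to be read in order. For later use, Lemmas 2 and 4 also allow *forced rounds*: a deterministic schedule of prescribed paths that includes the initialization and takes $O(\log T)$ of the first $T$ rounds.

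### 3.2 Exploration and regret under the cautious rule

**Theorem 1.** *Under the cautious rule, almost surely and in $L^1$,*

$$
\frac{M_T}{\log T}\to\frac1R,\qquad \frac{N_T(e)}{\log T}\to\frac{u_e}{R}\quad\text{for every bad edge }e .
$$

Thus the play counts are asymptotically the currents produced by a voltage of $\log T$. The proof uses three lemmas. The first two hold for any tie-breaking rule and are proved in Appendix A.

**Lemma 2.** *For every $\theta\in\mathbb R^E$, we have $M_T=O(\log T)$ almost surely, and $(M_T/\log T)_{T\ge2}$ is uniformly integrable.*

**Lemma 3.** *Fix $\beta\in\mathbb R$ and $\epsilon\in(0,1)$. For every sufficiently small $\delta>0$ there are events $\Omega_{t_0}$, determined by the tables and $(\zeta_t)_{t\ge t_0}$, with probability tending to one as $t_0\to\infty$. On $\Omega_{t_0}$, the following hold for all $F\subseteq E$, whichever paths are played.*

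*(a) If $t\ge t_0$ and all samples in $F$ in round $t$ are at most $\beta+\delta$, then $\ell_t^\beta(F)\le(1+\epsilon)\log t$.*

*(b) If $t\ge2t_0$, no edge of $F$ has mean $\beta$, and $\ell_t^\beta(F)\le(1-\epsilon)\log t$, then in at least $\log^2t$ rounds of $(t/2,t]$ all samples in $F$ are below $\beta-\delta$.*

*(c) If $t\ge t_0$ and $N_t(e)\ge\sqrt t$, then the sample and the posterior mean of $e$ are within $\delta$ of $\theta_e$.*

The third lemma says that every late mistake is a nearly shortest detour.

**Lemma 4.** *Under the cautious rule, the following hold almost surely. A sufficiently late unforced round is a mistake exactly when some path has all its samples below $\tilde\theta_{e^*,t}$. The played path is then a detour. Moreover,*

$$
\ell_t(\boldsymbol a_t)\le(1+o(1))\log t\ \text{ in unforced mistakes},\qquad \min_{D\text{ detour}}\ell_t(D)\ge(1-o(1))\log t\ \text{ in all rounds}. \tag{2}
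$$

*Proof.* By Lemma 2, for large $t$ some optimal path $P$ has been played at least $\sqrt t$ times. Apply Lemma 3 at level $\lambda$ with $\delta$ small. By (c), the edge $e^*$ has the largest sample on $P$, and all posterior means on $P$ are at most $\lambda+\delta$.

Suppose that no path has all samples below $\tilde\theta_{e^*,t}$. Then $P$ is a minimizer, so the played path has all posterior means at most $\lambda+\delta$. A bad edge has $\mu_e(n)\le\lambda+\delta$ for only finitely many $n$, and each play increases $n$. Hence only finitely many such rounds are mistakes.

Otherwise, the played path has all samples below $\tilde\theta_{e^*,t}\le\lambda+\delta$. It is a detour, and (a) bounds its length.

Finally, if a detour had length at most $(1-\epsilon)\log t$, then (b) would give $\log^2t-O(\log t)$ mistakes by round $t$. For large $t$ this contradicts Lemma 2. ∎

*Proof of Theorem 1.* Bad edges are observed only in mistakes. Let $t_m$ be the time of the $m$th mistake, and let $S_m$ be the vector of counts of the bad edges just after it. The second part of (2) shows that there are infinitely many mistakes and that $\log t_{m+1}=O(m)$.

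We now argue as for Gilbert's minimum-norm iteration [12]. For large $m$, the path $D=\boldsymbol a_{t_{m+1}}$ is a detour, and

$$
\|S_{m+1}-(m+1)u\|^2-\|S_m-mu\|^2=2\langle1_D-u,S_m\rangle-2m\langle1_D-u,u\rangle+O(1).
$$

Since $u$ is a convex combination of detours, (2) bounds the first term above by $o(m)$. The second term is nonpositive by (1). Summing gives $S_m/m\to u$.

It follows that $\min_D\langle1_D,S_m\rangle/m\to R$. By (2), this minimum is also $(1+o(1))\log t_{m+1}$. Hence $(\log t_m)/m\to R$, which gives both almost sure limits. Lemma 2 gives convergence in $L^1$. ∎

This proof only needs $u$ to be the point of least norm in the convex hull of the detours, with $R=\|u\|^2$. With that definition, Theorem 1 also holds on directed graphs.

The regret depends on which bad edges are played together, and the counts do not determine this. The next theorem supplies the missing information. Its proof is in Appendix A.

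**Theorem 5.** *Suppose that every edge on a path of $H$ carries nonzero current. There is a distribution $\nu$ on current lines, depending only on $H$ and its resistances, such that under the cautious rule*

$$
\frac{\operatorname{Regret}(T)}{\log T}\to\frac1R\sum_Q\nu(Q)\max_{e\in Q}\Delta_e
$$

*almost surely and in $L^1$. If $G$ is series-parallel, then the hypothesis holds and $\nu=\nu_0$.*

In general, $\nu$ is the stationary law of the chosen line in the following Markov chain. Keep a score $y_e$ on each edge, and write $y(Q)=\sum_{e\in Q}y_e$. Choose a line $Q$ with probability proportional to $\exp(-y(Q))$, and add independent $\mathcal N(r_e,2r_e)$ variables to its scores. The state consists of the differences $y(Q)-y(Q')$.

The hypothesis holds for almost every $\theta$. Indeed, fix the ordering of the means, and hence $H$. By Kirchhoff's formula, the numerator of the current through $e$ is a signed sum of distinct monomials in the conductances, one for each spanning tree whose $s$–$z$ path uses $e$. This polynomial is nonzero when $e$ lies on a path.

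### 3.3 Comparison with the best consistent policy

A policy is *consistent* if $\mathbb E_\theta M_T=o(T^\alpha)$ for every $\theta\in\mathbb R^E$ and $\alpha>0$. Algorithm 1 is consistent by Lemma 2. Let $c^*(\theta)$ be the infimum of $\limsup_T\mathbb E_\theta M_T/\log T$ over consistent policies.

**Theorem 6.** *We have $c^*\le1/R\le(|V|-1)c^*$, and the factor $|V|-1$ is attained for every even $|V|\ge4$. The equality $1/R=c^*$ holds for all $\theta$ as in Section 2.1 if and only if $G$ is series-parallel.*

We use the following form of the Graves–Lai bound [6], proved in Appendix A.

**Lemma 7.** *The constant $c^*$ is the minimum of $\sum_Pn_P$ over nonnegative masses on suboptimal paths, subject to*

$$
\sum_Pn_P\langle1_P,1_D\rangle\ge1\quad\text{for every detour }D. \tag{3}
$$

*Proof of Theorem 6.* Theorem 1 gives $c^*\le1/R$. Averaging (3) with $\nu_0$ gives $\sum_Pn_P\langle1_P,u\rangle\ge1$. Every potential difference is at most $R$, so $\langle1_P,u\rangle\le(|V|-1)R$. This proves the upper bound. Section 4.1 shows that it is attained.

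Next consider a series-parallel network with resistances in $[0,\infty]$ and finite effective resistance $R'$. Place total mass $m$ on its paths, and give each edge length equal to its resistance times the mass through it. We claim that some path without infinite resistances has length at most $mR'$.

The claim is clear for one edge, and the bounds add in series. In parallel it follows from $\min(m_1R_1,m_2R_2)\le(m_1+m_2)R'$, where a component of infinite resistance is ignored. Apply the claim to $G$, with infinite resistance on $e^*$ and zero resistance on good edges. Then (3) gives $c^*R\ge1$.

If $G$ is not series-parallel, two paths $P,P'$ traverse some edge in opposite directions [13]. Make that edge $e^*$, make the rest of $P$ good, and make all other edges bad. Removing $e^*$ splits $P$ into two parts. The path $P'$ contains two disjoint segments that join these parts and have their interiors outside $P$, one before $e^*$ and one after it.

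Choose the means so that each segment has total resistance $1$ and every other bad edge has resistance $2d$. Then $1/R\ge2$. Every detour contains a whole segment or one of the other bad edges. So (3) is satisfied by mass $1$ on $P'$ and mass $1/(2d)$ on a path through each other bad edge. Hence $c^*\le3/2$. ∎

### 3.4 Thompson Sampling with the tree rule

**Theorem 8.** *For every $K$ there are a graph with unit noise variances and a nonempty open set of mean vectors, each with a unique optimal path, for which the following holds. Under the tree rule and any Gaussian priors as above, with positive probability,*

$$
\limsup_{T\to\infty}\frac{\operatorname{Regret}(T)}{\log T}\ \ge\ K\liminf_{T\to\infty}\frac{\operatorname{Regret}(T)}{\log T}\ >\ 0 .
$$

An open set has positive prior probability, so the same event has positive probability when $\theta$ is drawn from the learner's own prior.

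The difference from Theorem 1 arises because a tree path is minimax between every pair of its vertices. Each edge of the optimal path therefore causes exploration at its own level. These explorations share observations but weigh them by different resistances, so the single inner product used above is lost. Section 4.2 turns this into a proof.

## 4 Example Networks

### 4.1 A zigzag network

Let $V=\{1,\dots,n\}$ with $n\ge4$ even, $s=1$ and $z=n$. Take edges $\{i,i+2\}$ of mean $-1$, an edge $\{1,n\}$ of mean $0$, and edges $\{i,i+1\}$ of mean $1$. All variances are one.

The residual network consists of $n-1$ parallel edges of resistance $1/2$, so $1/R=2(n-1)$. The path $1,2,\dots,n$ observes all of them at once, and mass $2$ on it satisfies (3). This completes the proof of Theorem 6. Every mistake costs one here, so the factor $n-1$ also applies to regret.

### 4.2 A network with oscillating regret

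We arrange for three groups of paths to suppress one another in a cycle. The mechanism is known from competing species [14] and from spiralling reflected trajectories [15]. We need the following version, proved in Appendix A. Indices are taken modulo $3$.

**Lemma 9.** *Let $g\ge4$ and $\kappa=1/100$, and let $L_t>0$ increase to infinity. Let $x_1,x_2,x_3$ be nondecreasing on an interval of integers starting at $t_0$, with $x_i(t+1)-x_i(t)\le\kappa L_t$ and $L_{t_0}/(3g)\le x_i(t_0)\le L_{t_0}$. Put $\omega_i=x_i+gx_{i-1}-L$. Suppose that*

$$
\omega_i(t)\ge-\kappa L_t,\qquad x_i(t+1)>x_i(t)\ \Longrightarrow\ \omega_i(t)\le\kappa L_t .
$$

*Then $L_t/(7g^2)\le x_i(t)\le2L_t$ throughout the interval. If the interval is infinite, $\omega_1(t_0)\le\kappa L_{t_0}$ and $\omega_3(t_0)\ge L_{t_0}$, then $\limsup x_i/L\ge1/3$ and $\liminf x_i/L\le2/g$ for each $i$.*

*Proof of Theorem 8.* Fix an integer $g\ge4$, put $k=g^3$, and let $\eta>0$ be small in terms of $g$.

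**The network.** The optimal path is $s,A,z$, with $\theta_{sA}=0$ and $\theta_{Az}=-1$. Take new vertices $B,C$ and pairwise vertex-disjoint new edges $f,e_0,\dots,e_k$. We connect these edges in two ways. Each dash below denotes an additional edge, called a *link*.

- The *upper network* has the edge $sB$, the branch $B-e_0-A$, and the branches $B-f-e_j-A$ for $1\le j\le k$. The latter share their initial part $B-f$. Appending $Az$ gives paths $P_0$ and $P_{1,j}$.
- The *lower network* has the edge $AC$ and the branches $C-f-z$ and $C-e_0-e_1-\cdots-e_k-z$. Prepending $sA$ gives paths $P_2$ and $P_3$.

Call these paths *designated*. We specify the edges by their resistances at levels $0$ and $-1$.

| Edge | $r^0$ | $r^{-1}$ |
|---|---|---|
| $sB$ | $1$ | $\eta^{-3}$ |
| upper links | $0$ | $\eta^{-3}$ |
| $e_0$ | $\eta^3$ | $1-\eta$ |
| $e_1,\dots,e_k$ | $\eta$ | $4\eta$ |
| $f$ | $0$ | $(g\eta)^{-2}$ |
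| $AC$ | $1$ | $(g\eta)^{-1}$ |
| link from $f$ to $z$ | $1$ | $(1+\eta^3)^2$ |
| other lower links | $1$ | $4$ |

A pair $(a,b)$ with $0<a<b$ is realized by $\theta=(\sqrt{b/a}-1)^{-1}$ and $\sigma^2=\theta^2/(2a)$. A pair $(0,b)$ is realized by $\theta=-1/2$ and $\sigma^2=1/(8b)$. The link from $f$ to $z$ has mean $\eta^{-3}$, and all other means are at most $1$. Every path other than $s,A,z$ contains $sB$ or a lower link, and so is suboptimal.

Define the *length* of a suboptimal path $P$ as $\ell_t^0(P)$ if it avoids $sA$, and as $\ell_t^{-1}(P\setminus\{sA\})$ otherwise. Let $n_0,m_j,n_2,n_3$ count the plays of $P_0,P_{1,j},P_2,P_3$ after initialization and before round $t$. Put

$$
L=\log t,\qquad n_1=\sum_jm_j,\qquad x_1=\frac{n_1}{g^3\eta^2},\qquad x_2=\frac{n_2}{g^2\eta^2},\qquad x_3=\frac{n_3}{g\eta^2}.
$$

Implied constants below depend only on $g$, unless stated otherwise. Whenever

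$$
x_i\le3L,\qquad n_0+n_1=L+O(\eta^3L),\qquad m_j-m_{j'}=O(\eta^3L), \tag{4}
$$

the table shows that the lengths produced by these plays satisfy

$$
\begin{aligned}
\ell(P_0)&=n_0+n_1+\eta^3(n_0+n_3),\\
\ell(P_{1,j})-\ell(P_0)&=\eta(m_j+n_3)-\eta^3(n_0+n_3)=\eta^3\bigl(\omega_1+O(\eta L)\bigr),\\
\ell(P_2)-L&=\omega_2+O(\eta L),\\
\ell(P_3)-L&=\eta\bigl(\omega_3+O(\eta L)\bigr).
\end{aligned} \tag{5}
$$

In the third line, $f$ contributes $x_2+gx_1$. In the fourth, $AC$ contributes $\eta(x_3+gx_2)$ and $e_0$ contributes $(1-\eta)L+O(\eta^2L)$.

**The starting state.** Apply Lemma 3 at both levels with $\epsilon=\eta^4/2$ and a common $\delta$. Take $t_0$ very large, and condition on tables and $(\zeta_t)_{t\ge t_0}$ for which both events hold.

Every sequence of paths between initialization and round $t_0$ still has positive probability, since a path is played whenever its samples are smaller than all the others. Prescribe designated paths so that, up to rounding, the $m_j$ are equal at $t_0$ and

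$$
(x_1,x_2,x_3)=\Bigl(\frac L2,\frac L2,\frac L{2g}\Bigr),\qquad n_0+n_1=L .
$$

Fill the other rounds with the optimal path. This meets the initial conditions of Lemma 9. By (5), every designated path has length at least $L$, up to rounding.

**Two length bounds.** We claim that for all $t\ge t_0$,

$$
\ell(\boldsymbol a_t)\le(1+\eta^4)L\ \text{ in a mistake},\qquad \ell(P)\ge(1-\eta^4)L\ \text{ for designated }P. \tag{6}
$$

Suppose that $sA$ and $Az$ have at least $\sqrt t$ observations. A played path that avoids $sA$ is minimax, so its samples are at most $\delta$. If a suboptimal played path uses $sA$, the remainder is the tree path joining the ends of $Az$. Its samples are therefore at most $\tilde\theta_{Az,t}\le-1+\delta$. Lemma 3(a) gives the upper bound in both cases.

Each play of a suboptimal path increases its own length by a positive constant. Thus $M_t=O(\log t)$, with a deterministic constant depending on the network. By induction, $sA$ and $Az$ always have enough observations.

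The lower bound holds before $2t_0$ because of the starting state. A later violation would, by Lemma 3(b), give $\log^2t$ rounds in which $sA$ or $Az$ is excluded from the played path. This contradicts $M_t=O(\log t)$.

We have in fact proved (6) with $\eta^4/2$. The spare margin lets us omit the initialization from all lengths.

**No other path is played.** We use induction on $t$. Suppose that all mistakes since initialization were designated, and that the bounds of Lemma 9 held at earlier times. Then $x_i\le3L$ up to time $t$.

The sum $n_0+n_1$ increases only when it is at most $(1+\eta^4)L$, and the lower bound on $\ell(P_0)$ bounds it from below. A play of $P_{1,j}$ requires $\eta(m_j-m_{j'})\le2\eta^4L$ for all $j'$. This proves (4), and hence (5), up to time $t$.

By (5) and (6), $x_i$ increases only when $\omega_i\le O(\eta L)$, and $\omega_2,\omega_3\ge-O(\eta L)$ always. The difference $\ell(P_{1,j})-\ell(P_0)$ starts at $O(\eta^4L)$. It decreases only when $P_0$ is played, and just before such a play it is at least $-2\eta^4L$. Hence $\omega_1\ge-O(\eta L)$ as well.

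For small $\eta$, Lemma 9 now applies up to time $t$. Together with (4), it shows that every edge has at least $c\eta^2L$ observations, for some $c=c(g)>0$. This excludes all other suboptimal paths:

- A path that avoids $sA$ starts with $sB$, of length $L-O(\eta^3L)$. Using $AC$ or a lower link would add at least $c\eta^2L$ and violate (6).
- A suboptimal path through $sA$ cannot use $sB$. An upper link would give it length at least $cL/\eta$ and violate (6).

So round $t$ is optimal or designated, which completes the induction.

**Regret.** We have

$$
\operatorname{Regret}(t-1)=\eta^{-3}n_2+O(L)=g^2x_2/\eta+O(L),
$$

with a nonnegative error term. By Lemma 9, regret divided by $L$ has upper limit at least $g^2/(3\eta)$. Its lower limit is positive and at most $3g/\eta$. It suffices to take $g\ge9K$.

**Unit variances and an open set.** Edges off the optimal path have $O(L)$ observations. The margin in (6) therefore absorbs every sufficiently small change of means and variances, with the two levels taken at $\theta_{sA}$ and $\theta_{Az}$.

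Make the precisions $\sigma_e^{-2}$ rational and multiply them by a common denominator $q$. Replace each edge off the optimal path, now of integer precision $p$, by a series of $p$ unit-variance edges with the same mean. Give $sA$ and $Az$ variance one. All lengths are multiplied by $q$, so the proof applies after dividing lengths by $q$ and setting $L=(\log t)/q$. The same margin allows an open neighborhood of the resulting means. ∎

## 5 Conclusion

Under cautious tie-breaking, Thompson Sampling explores a bottleneck network along an electrical flow, and its number of mistakes is optimal for all means exactly on series-parallel graphs. Under spanning tree tie-breaking, its regret can fail to have a logarithmic coefficient.

These results concern the maximum-of-means objective and give no finite-time rates. The regret law excludes a null set of balanced networks. The oscillation is very slow, and we have proved it with positive probability only. Whether it can occur with probability one, or in expected regret, remains open.

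## Appendix A: Technical Details

### Proof of Lemma 2

Choose $\delta>0$ with $2\delta\le\Delta_e$ for every bad edge. Call an edge *low* if its sample is at most $\lambda+\delta$, and a path low if all its edges are. Define

$$
K_T=\max_{e\in E,\ 1\le n,t\le T}\sqrt n\,\bigl|\mu_e(n)+\varsigma_e(n)\zeta_{e,t}-\theta_e\bigr| .
$$

This is the largest absolute value of $dT^2$ Gaussians with uniformly bounded means and variances. Hence $K_T^2=O(\log T)$ almost surely, and $\mathbb EK_T^4=O(\log^2T)$.

If some optimal path is low in an unforced mistake, the played path contains a low bad edge. That edge has at most $K_T^2/\delta^2$ observations. There are thus at most $d(1+K_T^2/\delta^2)$ such mistakes. It remains to show that the total number $J$ of unforced rounds with no low optimal path has finite expectation. We use the inverse-probability method of Agrawal and Goyal [16].

Let $p_e(n)$ be the posterior probability that the sample falls on the same side of $\lambda+\delta$ as $\theta_e$. Then $p_e(n)=\Phi(Y_n)$, where $\Phi$ is the standard normal distribution function. The variable $Y_n$ is Gaussian with mean $m_n\sim|\lambda+\delta-\theta_e|\sqrt n/\sigma_e$. Its variance $n\varsigma_e(n)^2/\sigma_e^2$ is less than one and tends to one.

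The function $1/\Phi(y)-1$ is at most $C(1+|y|)e^{y^2/2}$ for $y\le0$, and at most $e^{-y^2/2}$ for $y\ge0$. So $\mathbb E[1/p_e(n)]$ is finite for every $n$. For large $n$, the density of $Y_n$ is at most $e^{-(y-m_n)^2/2}$, and integration gives $\mathbb E[1/p_e(n)-1]=O(e^{-m_n^2/4})$. Consequently,

$$
U_e(j)=\sum_{n\ge j}\Bigl(\frac1{p_e(n)}-1\Bigr)\quad\text{satisfies}\quad\mathbb EU_e(j)\le Ce^{-cj}.
$$

Given the history, let $q_t$ be the probability that some optimal path is low, and $b_t$ the probability that no bad edge is low. These events involve disjoint edges and are independent. Call an unforced round *clean* if both occur. A clean round plays an optimal path, and

$$
\mathbb EJ=\mathbb E\sum_{t\text{ clean}}\frac{1/q_t-1}{b_t}.
$$

In the $(j+1)$th clean round that plays a given path $P$, the summand is at most

$$
\Bigl(\prod_{e\in P}(1+U_e(j))-1\Bigr)\prod_{e\text{ bad}}(1+U_e(0)).
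$$

The tables are independent, so this has expectation $O(e^{-cj})$. Summing over $j$ and $P$ gives $\mathbb EJ<\infty$. ∎

### Proof of Lemma 3

Put $h_e^b(n)=(\mu_e(n)-b)/\varsigma_e(n)$. A sample is at most $b$ exactly when $-\zeta_{e,t}\ge h_e^b(N_t(e))$. By the strong law, $h_e^b(n)/\sqrt n\to(\theta_e-b)/\sigma_e$. For small $\delta$, there is therefore an almost surely finite $C_0\ge0$, determined by the tables, such that for all $n$,

$$
2r_e^\beta n\le(1+\epsilon/3)\,h_e^{\beta+\delta}(n)_+^2+C_0,\qquad h_e^{\beta-\delta}(n)\le\sqrt{2(1+\epsilon/3)r_e^\beta n}+C_0. \tag{7}
$$

The second bound is asserted only when $\theta_e\ne\beta$.

Almost surely, two further properties hold for all large $t$.

1. We have $\sum_e\zeta_{e,t}^2\le2(1+\epsilon/3)\log t$.
2. For each nonnegative integer vector $j$ with $\sum_ej_e^2\le(2-\epsilon)\log t$, at least $\log^2t$ rounds $\tau\in(t/2,t]$ have $-\zeta_\tau\ge j$ coordinatewise.

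The first follows from the chi-square tail and Borel–Cantelli. In the second, each round succeeds with probability at least $t^{-1+\epsilon/2-o(1)}$, and there are polylogarithmically many vectors. Chernoff's bound and Borel–Cantelli then apply.

Let $\Omega_{t_0}$ require property 1 for $t\ge t_0$, property 2 for $t\ge2t_0$, the bound $C_0\le\log\log t_0$, and $|\mu_e(n)-\theta_e|\le\delta/2$ for all $e$ and $n\ge\sqrt{t_0}$. Its probability tends to one. Take $t_0$ large.

Summing the first bound of (7) over $F$ and using property 1 gives (a). For (b), let $j_e$ be the least integer exceeding the second bound of (7) at $n=N_t(e)$ if $e\in F$, and let $j_e=0$ otherwise. Then $\sum_ej_e^2\le(2-\epsilon)\log t$. Since $N_\tau(e)\le N_t(e)$ for $\tau\le t$, property 2 gives (b). Finally, (c) follows from property 1 and $\varsigma_e(n)\le\sigma_e/\sqrt n$. ∎

### Proof of Theorem 5

We use two martingale facts [17, Sections 12.14–12.15]. The number of occurrences of adapted events is finite if their conditional probabilities have finite sum, and is asymptotic to that sum otherwise. A square-integrable martingale with predictable variation $O(\Gamma_T)$, where $\Gamma_T\to\infty$, is $o(\Gamma_T)$. Here we let every edge draw a fresh weight in each round, which does not change the law of the algorithm.

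**Step 1: The form of a late mistake.** Let $E_+$ be the support of $u$. Call an edge $e\ne e^*$ *open* if its sample is at most $\lambda$. Since $N_t(e^*)\sim t$, the sample of $e^*$ eventually lies in $I_t=[\lambda-t^{-1/3},\lambda+t^{-1/3}]$.

For $e\ne e^*$, both the posterior density on $I_t$ and the posterior probability of $(-\infty,\lambda+t^{-1/3}]$ are at most $\exp(-r_eN_t(e)+o(\log t))$. Consider the event that some detour has all samples at most $\lambda+t^{-1/3}$ and some edge other than $e^*$ has its sample in $I_t$. By (2), its conditional probability is at most $t^{-4/3+o(1)}$, so it occurs finitely often. By Lemma 4, a late round is therefore a mistake exactly when an open detour exists, and the played path is then open.

Let $F$ be the set of open bad edges in a late mistake. Lemma 3(a) and Theorem 1 give $\langle1_F,u\rangle\le R$, since there are only finitely many possible sets. The set $F$ contains a path of $H$. All edges of this path carry current, and their absolute potential differences sum to at least $R$. So this path is a current line $Q$, and $F\cap E_+=Q$.

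Let $\mathcal A_t(Q)$ be the event that $Q$ is open and, together with the open edges outside $E_+$, contains a detour. Eventually, this event occurs exactly when $\boldsymbol a_t\cap E_+=Q$. Its conditional probability is

$$
\gamma_t(Q)\exp(-y_t(Q)),\qquad y_{e,t}=-\log\Pr(e\text{ is open}\mid\text{history}).
$$

Here $\gamma_t(Q)\le1$ is at least the probability that all good edges are open. By the strong law for the tables, it is bounded below by a random constant $\gamma_0>0$.

**Step 2: The increments.** Fix $e\in E_+$ and write $h_n=h_e^\lambda(n)$. The Gaussian tail expansion gives $y_e=h_n^2/2+\log(\sqrt{2\pi}\,h_n)+o(1)$. A new observation $w$ satisfies

$$
h_{n+1}^2-h_n^2=\frac{(w-\lambda)^2}{\sigma_e^2}-\frac{(w-\mu_e(n))^2}{\sigma_e^2+\varsigma_e(n)^2}.
$$

Almost surely, $w=O(\sqrt{\log n})$ and $\mu_e(n)-\theta_e=O(\sqrt{(\log n)/n})$. Hence the observation changes $y_e$ by $\xi_e+o(1)$, where

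$$
\xi_e=r_e+\Delta_e(w-\theta_e)/\sigma_e^2\sim\mathcal N(r_e,2r_e).
$$

Give $\mathbb R^{E_+}$ the norm $|y|^2=\sum_ey_e^2/r_e$, and multiply vectors coordinatewise. Let $\Pi$ be the orthogonal projection onto $\mathcal X=\operatorname{span}\{r(1_Q-1_{Q'})\}$. Then $X_t=\Pi y_t$ records exactly the differences $y_t(Q)-y_t(Q')$. The vector $ru$ has the same sum on every line, so $\Pi(ru)=0$. Theorem 1 now gives $X_T=o(M_T)$.

Let $\Gamma_T=\sum_{t\le T}\sum_Q\gamma_t(Q)e^{-y_t(Q)}$, so that $\Gamma_T\sim M_T$. Let $\rho_T$ be the probability measure that places weight $\gamma_t(Q)e^{-y_t(Q)}/\Gamma_T$ on $(X_t,Q)$ for each $t\le T$ and $Q$. For a Lipschitz function $\varphi$, put

$$
D_Q\varphi(x)=\mathbb E\,\varphi\bigl(x+\Pi(\xi1_Q)\bigr)-\varphi(x).
$$

The sum of $1_{\mathcal A_t(Q)}[\varphi(X_t+\Pi(\xi_t1_Q))-\varphi(X_t)]$ over $t\le T$ and $Q$ telescopes up to an error $o(M_T)$, and so is $o(M_T)$. Subtracting conditional means gives a martingale with predictable variation $O(\Gamma_T)$. Therefore, almost surely,

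$$
\int D_Q\varphi(x)\,d\rho_T(x,Q)\to0. \tag{8}
$$

**Step 3: Tightness.** For $x\in\mathcal X$ we have $\sum_Q\nu_0(Q)x(Q)=0$. The law $\nu_0$ has full support, and the numbers $x(Q)$ all vanish only at $x=0$. By compactness, $\min_Qx(Q)\le-c|x|$ for some $c>0$. Under weights proportional to $\gamma_t(Q)e^{-x(Q)}$, the mean of $x(Q)$ is thus at most $-c|x|+C/\gamma_0$.

For $\varphi(x)=\sqrt{j^2+|x|^2}$ with $j\in\mathbb N$, Taylor's formula gives $D_Q\varphi(x)\le x(Q)/\varphi(x)+C/j$. Then (8) implies $\limsup_T\rho_T(|x|\ge j)=O(1/j)$, so the measures $\rho_T$ are tight.

Tightness and $\gamma_t\ge\gamma_0$ imply $\sum_te^{-y_t(Q)}=\infty$ for every $Q$. The event that the open edges are exactly $Q$ and the good edges has conditional probability at least a positive random constant times $e^{-y_t(Q)}$. It therefore occurs infinitely often. So some path consisting of $Q$ and good edges is played infinitely often. The posteriors of its good edges concentrate, which gives $\gamma_t(Q)\to1$.

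**Step 4: The limit.** Every limit point of $\rho_T$ now has the form $\varrho(dx)\pi_x(Q)$, with $\pi_x(Q)\propto e^{-x(Q)}$. Applying (8) to a countable determining family of bounded Lipschitz functions shows that $\varrho$ is invariant for the chain of Section 3.2.

From any state, this chain can choose all lines in turn and reach any subset of $\mathcal X$ of positive Lebesgue measure, with positive probability. It is thus irreducible and has at most one invariant probability measure [18, Chapter 10]. Hence $\rho_T$ converges, and the fraction of mistakes that use $Q$ tends to $\nu(Q)=\int\pi_x(Q)\,d\varrho$.

By Theorem 1, only $o(\log T)$ mistakes use a bad edge outside $E_+$. The regret formula follows, and Lemma 2 gives convergence in $L^1$.

**Step 5: Series-parallel graphs.** By induction on the composition of $G$, the edges on paths of $H$ form a series-parallel network. Every path in it is a current line, so the hypothesis holds.

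In a series composition, the chain is a pair of independent chains. By uniqueness, its invariant law is the product of theirs. In a parallel composition, a component moves only when selected, and then by its own kernel. Weighting $\varrho$ by the selection probability and projecting therefore gives that component's invariant law, after normalization.

Thus $\nu$ makes independent choices at the parallel compositions that it meets. The probabilities of these choices are determined by its edge marginals, which equal $u$ by Theorem 1. Both statements also hold for $\nu_0$, so $\nu=\nu_0$. ∎

### Proof of Lemma 7

Fix a consistent policy and a detour $D$. Obtain $\theta'$ by lowering the means of the bad edges of $D$ to $\lambda-\delta$, where $\delta>0$. Every optimal path uses $e^*$ under $\theta$, and none does under $\theta'$.

Let $\mathcal E$ be the event that $e^*$ is played in at least $T/2$ of the first $T$ rounds. Consistency gives $\Pr_\theta(\mathcal E^c)+\Pr_{\theta'}(\mathcal E)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality [19, Theorem 14.2] bounds this sum below by $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two laws of the history. By the chain rule,

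$$
\mathrm{KL}=\sum_{e\in D\text{ bad}}\mathbb E_\theta N_{T+1}(e)\,\frac{(\Delta_e+\delta)^2}{2\sigma_e^2}\ge(1-o(1))\log T .
$$

Letting $\delta\to0$ shows that every finite limit point of the expected counts of suboptimal paths, divided by $\log T$, satisfies (3). This proves the lower bound on $c^*$.

Conversely, let $(n_P)$ satisfy (3). Run the cautious algorithm, but force $P$ whenever it has fewer than $(1+\epsilon)n_P\log t$ forced plays. This policy is consistent by Lemma 2. In unforced rounds every detour has length at least $(1+\epsilon)\log t$, so Lemma 4 allows only finitely many unforced mistakes. Uniform integrability gives $c^*\le(1+\epsilon)\sum_Pn_P$. ∎

### Proof of Lemma 9

Just after an increase at time $t$, we have $x_i\le(1+2\kappa)L_t$. This gives the upper bound.

For the lower bound, fix $t$ and put $x=x_i(t)$, so that $3gx\ge L_{t_0}$. At any time $\tau\le t$ with $L_\tau\ge3gx$, we have $x_{i+1}(\tau)\ge(1-\kappa)L_\tau-gx\ge L_\tau/2$. Then $\omega_{i+2}(\tau)\ge L_\tau$, so $x_{i+2}$ does not increase. It follows that $x_{i+2}(t)\le6gx$. The bound on $\omega_i(t)$ now gives $(1-\kappa)L_t\le(1+6g^2)x$, and hence $x\ge L_t/(7g^2)$.

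Suppose that the interval is infinite. Call $t$ an *$i$-time* if $\omega_i(t)\le\kappa L_t$ and $\omega_{i-1}(t)\ge L_t$. Let $t'$ be the first later time with $\omega_{i-1}(t')\le\kappa L_{t'}$. It exists because $x_{i-1}$ is unbounded. Write $L=L_t$ and $L'=L_{t'}$.

Since $x_{i-1}+gx_{i-2}$ is nondecreasing, $2L\le(1+\kappa)L'$. Since $x_{i-1}$ is constant on $[t,t']$,

$$
x_i(t')-x_i(t)\ge L'-L-2\kappa L'\ge L'/3 .
$$

The first of these inequalities also gives

$$
\omega_{i+1}(t')\ge(g-1)(L'-L)-(2g+1)\kappa L'\ge(0.475g-0.505)L'\ge L'.
$$

So $t'$ is an $(i-1)$-time. As $t_0$ is a $1$-time, there are infinitely many $i$-times for each $i$. The first display gives $\limsup x_i/L\ge1/3$. At every $(i+1)$-time we have $gx_i\le(1+\kappa)L$, which gives $\liminf x_i/L\le2/g$. ∎
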